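\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lin}{\mathrm{lin}}

\title{Oracle Error by Long Division: An Elementary Proof of the\\
Log-GBM Formula in Probabilistic Signature Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A truncated signature leaves part of a path undetermined, and the posterior-sampling reconstruction error measures how much.
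For the logarithm of geometric Brownian motion, Kang, Lee, and Han bound this error by the error under $r$ linear statistics, which they show to be $rT^2\EE[\sigma^2]/(4r^2-1)$.
Their proof passes to Wiener integrals, expands in Legendre polynomials, and sums the resulting series.
We give an elementary proof of the full result.
Conditioning on the linear statistics amounts to division with remainder by $t^r(t-T)^r$, and the integrated variance is the trace of an $r\times r$ matrix with at most two nonzero diagonal entries.
Two steps of long division produce both entries.
The proof uses no stochastic integrals, orthogonal polynomials, or series.
The same argument gives the multivariate and piecewise-linear versions of the formula.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The signature records the iterated integrals of a path, and it determines a path of bounded variation up to tree-like equivalence~\citep{hambly2010}.
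Finitely many of its terms do not.
\citet{kang2026} therefore treat inversion as sampling from the law of a path given its truncated signature, and they measure the remaining ambiguity by the mean squared distance between the true path and a posterior sample.

Their main theoretical result, Proposition~13, concerns the logarithm of geometric Brownian motion (log-GBM) on $[0,T]$, observed through its endpoint and its first $r-1$ time moments.
It states that the conditional mean does not depend on the parameters, that the integrated conditional variance is $a_r\sigma^2T^2$, and that the reconstruction error is $2a_rT^2\EE[\sigma^2]$, where
\begin{align}\label{eq:ar}
  a_r:=\frac{r}{2(2r-1)(2r+1)}.
\end{align}
The time-augmented signature of depth $r$ determines these statistics, so the formula bounds the error of signature inversion from above.
The existing proof finds $a_r$ by computing the contribution of every Legendre mode and adding the contributions up.

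We show that no orthogonal basis is needed.
Up to a sign and a linear term, the Brownian covariance is the kernel of double integration.
Double integration shifts the monomials $t^j/j!$ by two places, and a shift has zero diagonal.
Only the top two monomials, which are pushed beyond degree $r$, can therefore contribute to the integrated variance, and the binomial theorem gives their contributions.
The formulas below are known, and this note contributes their proofs:
\begin{itemize}
  \item We prove the log-GBM formula for every depth, horizon, and prior (Theorem~\ref{thm:main}). Beyond calculus and linear algebra, the proof rests on one fact: uncorrelated jointly Gaussian variables are independent.
  \item We recover the signature upper bound and the multivariate formula from the same decomposition (Corollaries~\ref{cor:bound} and~\ref{cor:multi}).
  \item We obtain the piecewise-linear formula by replacing powers with falling factorials (Proposition~\ref{prop:pl}). This removes the Hahn-polynomial identities cited in its original proof.
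\end{itemize}

\section{Related work}
\label{sec:related}

\subsection{Legendre expansions of Brownian motion}

Brownian motion conditioned on its endpoint and time moments has been studied in several settings.
The residual process arises in \citet{macneill1978} as a limit of partial sums of polynomial regression residuals.
\citet[Theorem~1.1]{foster2020} and \citet[Proposition~1.3]{habermann2021} split Brownian motion into a moment-matching polynomial and an independent residual.
We use their decomposition and reprove it directly.
The telescoping terms whose sum is $a_r$ already appear in \citet[proof of Proposition~4.3]{habermann2021}, and the value $a_2=1/15$ appears in \citet[Theorem~1.2]{foster2020}.

\citet[Lemmas~12 and~17]{kang2026} follow the Legendre route, and theirs is the shortest complete proof of the log-GBM formula known to us.
Its infinite series can be made finite by subtracting the first $r$ modes from the unconditional variance.
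That variant still requires the orthogonality, the norms, and the derivative identity of the Legendre polynomials, followed by a telescoping sum.
In contrast, our proof evaluates two coefficients.
Table~\ref{tab:compare} lists the ingredients of each argument.

\begin{table}[t]
\centering
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{kang2026} & This note\\
\midrule
Conditioning & Wiener integrals, It\^o isometry, & One covariance identity\\
 & Gaussian Hilbert-space projection & \\[3pt]
Constant $a_r$ & Legendre basis, norms, derivative identity, & Two steps of long division\\
 & Parseval's identity, telescoping series & \\[3pt]
Piecewise-linear case & Hahn basis, norms, antidifference identity, & The same division with\\
 & telescoping sum & falling factorials\\
\bottomrule
\end{tabular}
\end{table}

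\subsection{Gaussian bridges and Hermite interpolation}

Bridges of iterated integrals of Brownian motion are known to be described by Hermite interpolation polynomials; see \citet{lachal2011}.
Lemma~\ref{lem:division} is an algebraic form of this connection, since the remainder modulo $t^r(t-T)^r$ is the two-point Hermite interpolant.
The divisor is also familiar from Rodrigues' formula.
\citet[Proposition~3.1]{habermann2021} writes the whole conditional mean in monomials by inverting a factorial Hankel matrix, and then turns to Legendre polynomials because the result is unwieldy.
Our observation, which we have not seen elsewhere, is that the integrated variance depends on just two monomial coefficients, both available without inverting a matrix.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Model and reconstruction error}

Fix $T>0$ and an integer $r\ge1$, and let $C_0$ be the space of continuous real functions on $[0,T]$ that vanish at $0$.
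The setting is that of \citet{kang2026}.

\begin{definition}[Log-GBM]
Let $B$ be a standard Brownian motion.
For $\theta=(\mu,\sigma)$, put $X_t:=\nu t+\sigma B_t$ with $\nu:=\mu-\sigma^2/2$.
A subscript $\theta$ indicates that the parameter is fixed.
Otherwise, $\theta$ is drawn from a prior on a parameter set $\Theta$, independently of $B$.
\end{definition}

\begin{definition}[Linear statistic]
For $x\in C_0$, the vector $Lx=L^{(r)}(x)\in\RR^r$ has coordinates
\begin{align*}
  \ell_0(x):=x(T),\qquad \ell_p(x):=\int_0^T t^{p-1}x(t)\,dt,\quad 1\le p<r.
\end{align*}
\end{definition}

\begin{definition}[Posterior-sampling reconstruction error]
Given a statistic $\Phi$, let $X$ and $\tilde X$ be independent and identically distributed conditionally on $\Phi(X)$.
The oracle error of $\Phi$ is
\begin{align*}
  \cE_\Theta(\Phi):=\EE\int_0^T|X_t-\tilde X_t|^2\,dt\in[0,\infty].
\end{align*}
\end{definition}

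\subsection{Repeated integration}

Write $e_j(t):=t^j/j!$, $\cP:=\mathrm{span}\{e_1,\ldots,e_r\}$, and $Vx(s):=\int_0^sx(t)\,dt$.
Then $Ve_j=e_{j+1}$, and Cauchy's formula for repeated integration reads
\begin{align}\label{eq:cauchy}
  V^px(s)=\int_0^s e_{p-1}(s-t)\,x(t)\,dt,\qquad p\ge1.
\end{align}
In terms of the ramp function $\rho_t(s):=\max(s-t,0)$, the case $p=2$ gives
\begin{align}\label{eq:shift}
  \int_0^T\rho_t(s)\,e_j(t)\,dt=e_{j+2}(s),\qquad j\ge0,\quad 0\le s\le T.
\end{align}

\section{Reconstruction error analysis}
\label{sec:analysis}

We first describe the polynomial that shares its linear statistics with a given path.
Subtracting this polynomial from Brownian motion then yields the oracle error.

\subsection{Moment matching for deterministic paths}

\begin{lemma}[Moment matching as division]\label{lem:division}
For every $x\in C_0$, there is a unique $Jx\in\cP$ with $LJx=Lx$.
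If $x$ is a polynomial, then $V^{r-1}Jx$ is the remainder of $V^{r-1}x$ on division by $w(t):=t^r(t-T)^r$.
\end{lemma}

\begin{proof}
Let $x\in C_0$ be a polynomial.
By \eqref{eq:cauchy}, $Lx=0$ exactly when $x,Vx,\ldots,V^{r-1}x$ all vanish at $T$, that is, when $(t-T)^r$ divides $V^{r-1}x$.
Since $t^r$ always divides $V^{r-1}x$,
\begin{align}\label{eq:kernel}
  Lx=0\iff w\text{ divides }V^{r-1}x.
\end{align}
For $x\in\cP$, the degree of $V^{r-1}x$ is less than $2r=\deg w$.
Hence $L\colon\cP\to\RR^r$ is injective, and so bijective.
The second claim is \eqref{eq:kernel} applied to $x-Jx$.
\end{proof}

Thus $J=(L|_\cP)^{-1}L$ is linear, fixes $\cP$, and can be written as
\begin{align}\label{eq:J}
  (Jx)(t)=c_r(t)^\top Lx=\sum_{j=1}^r\lambda_j(x)\,e_j(t),
\end{align}
where $c_r\colon[0,T]\to\RR^r$ depends only on $r$ and $T$.
Each $\lambda_j$ is a linear combination of the $\ell_p$, so by Fubini's theorem it commutes with the expectations and integrals below.

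\subsection{Closed-form analysis for log-GBM}

\begin{lemma}[Brownian residual]\label{lem:residual}
The centered Gaussian process $Z:=B-JB$ is independent of $LB$, and $\int_0^T\EE[Z_t^2]\,dt=a_rT^2$.
\end{lemma}

\begin{proof}
Apply $\mathrm{id}-J$ in the variable $s$ to $\EE[B_sB_t]=s-\rho_t(s)$.
Since $Je_1=e_1$,
\begin{align}\label{eq:cov}
  \EE[Z_sB_t]=(J\rho_t-\rho_t)(s).
\end{align}
This vanishes at $t=T$.
By \eqref{eq:shift}, its integral against $e_j(t)$ is $(Je_{j+2}-e_{j+2})(s)$, which vanishes for $0\le j\le r-2$.
So $Z$ and $LB$ are uncorrelated and, being jointly Gaussian, independent.

In particular, $\EE[Z_t^2]=\EE[Z_tB_t]=(J\rho_t)(t)$.
By \eqref{eq:J} and \eqref{eq:shift},
\begin{align}\label{eq:trace}
  \int_0^T\EE[Z_t^2]\,dt
  =\sum_{j=1}^r\int_0^T\lambda_j(\rho_t)\,e_j(t)\,dt
  =\sum_{j=1}^r\lambda_j(e_{j+2}).
\end{align}
Put $k=j+r-1$.
By Lemma~\ref{lem:division}, $\lambda_j(e_{j+2})$ is the coefficient of $t^k/k!$ in the remainder of $t^{k+2}/(k+2)!$ modulo $w$.
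This is zero unless $k+2$ is $2r$ or $2r+1$.
Expanding $t^{2r}-w$, and then multiplying by $t$ and reducing once more, we find
\begin{align*}
  t^{2r}&\equiv rT\,t^{2r-1}-\tbinom r2T^2\,t^{2r-2}+\cdots,&
  t^{2r+1}&\equiv\bigl(r^2-\tbinom r2\bigr)T^2\,t^{2r-1}+\cdots,
\end{align*}
where the dots stand for terms of lower degree.
Therefore \eqref{eq:trace} equals
\begin{align*}
  \frac{\bigl(r^2-\binom r2\bigr)T^2}{2r(2r+1)}-\frac{\binom r2T^2}{2r(2r-1)}
  =\frac{T^2}{4}\left(\frac{r+1}{2r+1}-\frac{r-1}{2r-1}\right)=a_rT^2.
\end{align*}
For $r=1$, the term $j=r-1$ is absent, in agreement with $\binom12=0$.
\end{proof}

For example, take $r=2$ and $T=1$.
Then $t^4\equiv2t^3-t^2$ and $t^5\equiv3t^3-2t^2$, so $a_2=\frac3{20}-\frac1{12}=\frac1{15}$.

\begin{theorem}[Oracle error for log-GBM; {\citealp[Proposition~13]{kang2026}}]\label{thm:main}
Let $X$ be log-GBM, $r\ge1$, and $S:=L^{(r)}(X)$.
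For every $\theta$ and $t\in[0,T]$,
\begin{align}\label{eq:mean}
  \EE_\theta[X_t\mid S]=c_r(t)^\top S.
\end{align}
The function $c_r$ is free of $\theta$, so the between-parameter variance $\Var_{\theta\mid S}(\EE_\theta[X_t\mid S])$ is zero.
With $a_r$ as in \eqref{eq:ar},
\begin{align}\label{eq:variance}
  \int_0^T\Var_\theta(X_t\mid S)\,dt=a_r\sigma^2T^2,
\end{align}
and for every prior,
\begin{align}\label{eq:error}
  \cE_\Theta(L^{(r)})=2a_rT^2\,\EE[\sigma^2].
\end{align}
\end{theorem}

\begin{proof}
The drift $\nu e_1$ is fixed by $J$, so $X-JX=\sigma Z$, that is,
\begin{align*}
  X_t=c_r(t)^\top S+\sigma Z_t.
\end{align*}
At fixed $\theta$, the statistic $S$ is a function of $LB$, and Lemma~\ref{lem:residual} gives \eqref{eq:mean} and \eqref{eq:variance}.

Under the prior, $Z$ is independent of $(\theta,LB)$ and hence of $(\theta,S)$.
A posterior sample is therefore $\tilde X_t=c_r(t)^\top S+\tilde\sigma\tilde Z_t$, where $\tilde\sigma$ is a fresh draw from the law of $\sigma$ given $S$, and $\tilde Z$ is a copy of $Z$ independent of everything else.
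As $Z$, $\tilde Z$, and $(\sigma,\tilde\sigma)$ are independent,
\begin{align*}
  \EE\bigl[(X_t-\tilde X_t)^2\mid\sigma,\tilde\sigma\bigr]=(\sigma^2+\tilde\sigma^2)\,\EE[Z_t^2].
\end{align*}
Since $\tilde\sigma$ has the law of $\sigma$, integrating in $t$ and taking expectations gives \eqref{eq:error}.
\end{proof}

\subsection{Signature conditioning and multivariate paths}

\begin{corollary}[Upper bound for richer statistics]\label{cor:bound}
For log-GBM, if $\Phi(X)$ determines $S=L^{(r)}(X)$, then $\cE_\Theta(\Phi)\le2a_rT^2\EE[\sigma^2]$.
Equality holds if, in addition, $\Phi(X)$ is almost surely a function of $(\theta,S)$.
\end{corollary}

\begin{proof}
For the bound, we may assume $\EE[\sigma^2]<\infty$.
Since $\Phi(X)$ determines $JX=X-\sigma Z$,
\begin{align*}
  \EE[(X_t-\tilde X_t)^2]=2\EE\bigl[\Var(\sigma Z_t\mid\Phi(X))\bigr]\le2\EE[\sigma^2]\,\EE[Z_t^2],
\end{align*}
and we integrate in $t$.
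Under the additional hypothesis, $Z$ is independent of $(\theta,\Phi(X))$, and the proof of \eqref{eq:error} applies with $\tilde\sigma$ drawn given $\Phi(X)$.
\end{proof}

The corollary applies to signatures for the reasons given by \citet[Proposition~10 and Corollary~14]{kang2026}.
The time-augmented signature of depth $r$ contains $X_T$ and the coordinates $\int_0^Te_p(t)\,dX_t=(T^pX_T-p\,\ell_p(X))/p!$ for $1\le p<r$.
It therefore determines $S$, as does the time lead-lag signature that contains it.
At depth two, the former is a function of $S$ and the latter adds only the quadratic variation $\sigma^2T$, so both attain the bound.

\begin{corollary}[Multivariate oracle error; {\citealp[Corollary~15]{kang2026}}]\label{cor:multi}
Let $X_t=\nu t+\Sigma^{1/2}B_t$ in $\RR^d$, with any prior on the drift $\nu$ and the positive semidefinite matrix $\Sigma$.
If $L^{(r)}$ is applied to each coordinate and $|\cdot|$ is the Euclidean norm, then the oracle error is $2a_rT^2\EE[\operatorname{tr}\Sigma]$.
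\end{corollary}

\begin{proof}
Applied to each coordinate, $J$ commutes with $\Sigma^{1/2}$.
Thus $X=JX+\Sigma^{1/2}Z$, where the coordinates of $Z$ are independent copies of the residual in Lemma~\ref{lem:residual}.
The proof of \eqref{eq:error} now applies with $\operatorname{tr}\Sigma$ in place of $\sigma^2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the log-GBM oracle error of \citet{kang2026} from one covariance identity and one polynomial division.
In the monomial basis, the integrated conditional variance is the trace \eqref{eq:trace}, to which at most two terms contribute.
Appendix~\ref{app:pl} repeats the computation for sampled paths.
The argument relies on the Brownian covariance, and we have not addressed the numerical formulas of \citet{kang2026} for fractional Brownian motion and the Ornstein--Uhlenbeck process.

\appendix

\section{Piecewise-linear oracle error for log-GBM}
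\label{app:pl}

This appendix treats the sampled version of Theorem~\ref{thm:main}.
Nothing in the main text depends on it.

\begin{proposition}[Piecewise-linear oracle error; {\citealp[Proposition~18]{kang2026}}]\label{prop:pl}
Let $1\le r\le n$, and let $X^{\lin}$ interpolate log-GBM linearly between the times $iT/n$, $0\le i\le n$.
Then Theorem~\ref{thm:main} holds for $X^{\lin}$, with $c_r$ replaced by a function that depends only on $r$, $n$, and $T$, and with $a_r$ replaced by
\begin{align}\label{eq:pl}
  \frac{a_r(n^2-r^2)-(n-r)/6}{n^2}=a_r\left(1+\frac{r^2-1}{3n^2}\right)-\frac1{6n}.
\end{align}
\end{proposition}

\begin{proof}
By Brownian scaling, take $T=n$.
We work with sequences $x=(x_0,\ldots,x_n)$ with $x_0=0$.
Write $(i)_k:=i(i-1)\cdots(i-k+1)$, and redefine
\begin{align*}
  e_j(i):=\frac{(i)_j}{j!},\qquad Vx(i):=\sum_{m=0}^{i-1}x_m,\qquad w(i):=(i)_r\,(i-n)_r.
\end{align*}
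Again $Ve_j=e_{j+1}$ and $\cP=\mathrm{span}\{e_1,\ldots,e_r\}$.

\emph{Moment matching.}
If $x_n=0$ and $f$ is a polynomial, then $\int_0^nf(t)x^{\lin}(t)\,dt=\sum_i\bar f(i)x_i$, where $\bar f(i):=\int_{-1}^1(1-|u|)f(i+u)\,du$ has the same leading term as $f$.
Hence
\begin{align}\label{eq:pl-kernel}
  L(x^{\lin})=0\iff x_n=0\ \text{ and }\ \sum_{i=0}^ne_j(i)x_i=0\ \text{ for }0\le j\le r-2.
\end{align}
In particular, the linear functionals on the two sides span the same space.
Since $V^px(n)=\sum_{i<n}\binom{n-1-i}{p-1}x_i$, these conditions say that $x,Vx,\ldots,V^{r-1}x$ vanish at $n$.
For a polynomial $x$, this means that $V^{r-1}x$ vanishes at $n,\ldots,n+r-1$.
It always vanishes at $0,\ldots,r-1$, and together these are the $2r$ distinct roots of $w$.
Thus \eqref{eq:kernel} and Lemma~\ref{lem:division} hold for the statistic $x\mapsto L(x^{\lin})$.
Define $J$, $\lambda_j$, and $Z=B-JB$ on the grid accordingly.

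\emph{Variance on the grid.}
Identity \eqref{eq:cov} is unchanged, and \eqref{eq:shift} becomes
\begin{align*}
  \sum_{m=0}^n\rho_m(i)\,e_j(m)=e_{j+2}(i+1)=e_{j+2}(i)+e_{j+1}(i).
\end{align*}
The right side lies in $\cP$ for $0\le j\le r-2$.
As in Lemma~\ref{lem:residual}, it follows that $Z$ is independent of $L(B^{\lin})$ and that $\sum_i\EE[Z_i^2]=\sum_{j=1}^r\lambda_j(e_{j+2}+e_{j+1})$.
With $k=j+r-1$, the $j$th term is the coefficient of $(i)_k/k!$ in the remainder of $(i+1)_{k+2}/(k+2)!$ modulo $w$.
Once more, only $k+2\in\{2r,2r+1\}$ can contribute.

Put $N:=n-r$ and $b:=\binom r2N(N+1)$.
The binomial theorem for falling factorials, applied to $i-n=(i-r)-N$, gives $w(i)=\sum_{m=0}^r\binom rm(-N)_m(i)_{2r-m}$.
Modulo $w$, therefore,
\begin{align*}
  (i)_{2r}&\equiv rN\,(i)_{2r-1}-b\,(i)_{2r-2}+\cdots,\\
  (i+1)_{2r}&\equiv r(N+2)\,(i)_{2r-1}-b\,(i)_{2r-2}+\cdots,\\
  (i+1)_{2r+1}&\equiv\bigl(r^2N(N+2)-b\bigr)(i)_{2r-1}+\cdots.
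\end{align*}
The second line adds $2r(i)_{2r-1}$ to the first.
The third multiplies the first by $i+1$ and substitutes the second.
Consequently,
\begin{align*}
  \sum_{i=0}^n\EE[Z_i^2]
  &=\frac{r^2N(N+2)-b}{2r(2r+1)}-\frac{b}{2r(2r-1)}\\
  &=a_rN\bigl((2r-1)(N+2)-2(r-1)(N+1)\bigr)=a_r(n^2-r^2).
\end{align*}

\emph{Variance between grid points.}
Write $\Delta Z_i:=Z_{i+1}-Z_i$.
Since $Z_0=Z_n=0$, integration over each cell gives
\begin{align*}
  \int_0^n(Z^{\lin}_t)^2\,dt=\sum_{i=0}^nZ_i^2-\frac16\sum_{i=0}^{n-1}(\Delta Z_i)^2.
\end{align*}
By \eqref{eq:pl-kernel} and summation by parts, $\Delta Z\in\RR^n$ is orthogonal to the polynomials of degree less than $r$, while $\Delta B-\Delta Z=\Delta JB$ is such a polynomial.
So $\Delta Z$ is the orthogonal projection of the standard Gaussian vector $\Delta B$ onto a subspace of dimension $n-r$, and $\EE|\Delta Z|^2=n-r$.
Thus $\int_0^n\EE[(Z^{\lin}_t)^2]\,dt$ is $n^2$ times the left side of \eqref{eq:pl}.
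The two sides of \eqref{eq:pl} agree because $r/6=a_r(4r^2-1)/3$.
Finally, $X^{\lin}=(JX)^{\lin}+\sigma Z^{\lin}$, and the proof of Theorem~\ref{thm:main} applies to this decomposition.
\end{proof}

\end{document}
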